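# Public key cryptography at finite connectivity: MacKay–Neal keys that are secure under low-noise LPN

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cryptosystem of Saad, Kabashima and Murayama the public key is $G=B^{-1}AD$, with $A$ and $B$ sparse, and decryption is by belief propagation. We ask whether some choice of the sparse matrices makes this system provably secure. For every flip rate $p<1/2$ and every code rate below Shannon's bound we construct an ensemble with bounded row and column weights and with $B$ square and invertible. Belief propagation, stopped after $\Theta(\log M)$ iterations, decrypts its $M$-bit ciphertexts. If learning parity with noise (LPN) is hard at a polynomially small noise rate depending on $p$, then any $M^{1-\varepsilon}$ bits of a random plaintext, at positions fixed in advance, are jointly pseudorandom to an eavesdropper. The ensemble is irregular and specially built, and it does reveal many dense parities of the plaintext. We also show that, at bounded weights, stretched-exponential security requires logarithmically many iterations.

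---

A code-based cryptosystem needs a code that its owner can decode quickly and that nobody else can decode. Codes on sparse graphs are natural candidates, since belief propagation (BP) decodes them cheaply at noise levels close to Shannon's limit. The difficulty is to publish the code without giving the graph away. For Gallager codes of bounded weight this fails, because the checks are short dual words and can be found by search [3]. The usual remedy lets the check weight grow like the square root of the length [4], at the price of a vanishing noise level.

Saad, Kabashima and Murayama [1,2] took another route, through MacKay–Neal (MN) codes [5]. The checks of an MN code involve message bits that are never transmitted, so a sparse check need not be a dual word. Their argument for security is that the eavesdropper's free energy is flat except very near the plaintext. Attackers holding part of the key were studied in [6]. The error-correcting side has since been made rigorous, up to capacity [7]. On the cryptographic side we know of no reduction to an independently studied problem, for any choice of the matrices. Such reductions exist for schemes descending from Alekhnovich's [8,9] and for schemes built on sparse noisy equations [10], but their private keys are not MN matrices of bounded weight.

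Here we keep the key format, the encryption and the decoder of [1], and change only the distribution of the sparse matrices. There are two obstacles. First, a square invertible $B$ leaves no room for workspace: no check is redundant, and every spin is either a free message bit or is sent to the eavesdropper. Second, the flip rate is constant, while Alekhnovich's trapdoor needs vanishing noise.

The private key consists of Boolean matrices $A$, $B$ and $D$, of sizes $M\times N$, $M\times M$ and $N\times N$, the last two invertible. The public key is $G=B^{-1}AD$. A plaintext $\xi$ is encrypted as $J=G\xi+\zeta$, where the bits of $\zeta$ are independently $1$ with probability $p$. All such equations are mod 2. The receiver runs BP on
$$As+Bx=0. \tag{1}$$
The *hidden* spins $s$, whose true value is $D\xi$, carry no field. The *visible* spins $x$, whose true value is $G\xi$, carry the fields $h_i=(-1)^{J_i}F$, where $F=\frac12\ln\frac{1-p}{p}$. Substituting $x=J+\tau$ gives the decoding equation of [1]. Starting from $\hat m(0)=0$, all messages are updated in parallel:
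$$m_{v\to a}(t)=h_v+\sum_{b\ni v,\ b\ne a}\hat m_{b\to v}(t),\qquad \tanh \hat m_{a\to v}(t+1)=\prod_{w\in a\setminus v}\tanh m_{w\to a}(t).$$
A spin is estimated by the sign of its local field $h_v+\sum_b\hat m_{b\to v}(t)$.

When analysing BP we use the gauge in which every true value is $0$. Positive messages are then correct, and the visible fields are independently $+F$ with probability $1-p$ and $-F$ otherwise. The output of a check has the product of the signs of its inputs, and its modulus is at most that of each input. For positive inputs $m_i$ the addition formula for $\tanh$ gives
$$e^{-2\hat m}\le\sum_i e^{-2m_i}. \tag{2}$$

The assumption $\mathrm{LPN}(\gamma)$ is the following. Let $X$ be a uniform matrix with $k$ columns and any polynomial number of rows, let $r$ be uniform, and let the bits of $e$ be independently $1$ with probability $\eta=k^{-\gamma}$. Then $(X,Xr+e)$ is *indistinguishable* from uniform, meaning that polynomial-size circuits have negligible advantage. For every $\gamma<1$ this follows, by adding noise, from the assumption with noise rate $(\log k)^2/k$ used in [11]. Put
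$$\gamma_p=\frac{2F}{2F+\ln\cosh F}<1 .$$
For example, $\gamma_{0.1}\approx0.81$.

**Theorem.** *Fix a rational $p\in(0,1/2)$, a rate $R<1-H_2(p)$, and constants $\varepsilon\in(0,1)$ and $\gamma\in(\gamma_p,1)$. There are a constant $\Delta$ and a key generator, running in time polynomial in $k$, with $M=k^{\Theta(1)}$ and $N\ge RM$, such that the following hold for large $k$.*

*(a) Every row and column of $A$ and $B$ has at most $\Delta$ ones. The matrix $B$ is invertible, and $D$ is an independent uniform invertible matrix.*

*(b) For every plaintext, BP stopped after a prescribed number $t_*=\Theta(\log M)$ of iterations returns $D\xi$, except with probability $\exp(-M^{\Omega(1)})$ over the key and the noise.*

*(c) Assume $\mathrm{LPN}(\gamma)$. Let $I$ be any set of at most $M^{1-\varepsilon}$ positions, chosen independently of the key. For uniform $\xi$, the triple $(G,J,\xi_I)$ is indistinguishable from $(G,J,U)$, where $U$ is an independent uniform string.*

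In the language of [1], the receiver reaches overlap $1$ with the plaintext, while the expected overlap of every efficient eavesdropper is negligible. This is (c) for single positions. One also obtains semantically secure encryption of $M^{1-\varepsilon}$ bits by placing them in $\xi_I$ and filling the other positions at random. Indeed, such a ciphertext is obtained from $J$ by adding $G$ times the vector that equals $\xi_I$ plus the message on $I$ and zero elsewhere.

The matrices $A$ and $B$ will be block diagonal. One large block, the *bulk*, provides the rate. Many small blocks, the *cores*, provide the secrecy, and $D$ spreads it over the plaintext. We begin with the bulk, where the point is to have an exactly invertible $B$ together with a small block error.

**Lemma 1.** *For $R'<1-H_2(p)$ there are constants $n_0$ and $c>0$ with the following property. For every large $m$ one can efficiently construct a pair $(A,B)$ of bounded weights, with $B$ invertible, of length $M_1=n_08^{m-1}$ and rate at least $R'$. After $t\le cm$ iterations, each hidden spin is wrong with probability $O(\exp(-c2^t))$.*

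*Proof.* Kudekar, Richardson and Urbanke [12] proved that there are spatially coupled ensembles of bounded degree, with bit degree at least 3 and design rate arbitrarily close to capacity, whose density evolution converges to zero error. By local convergence to trees [13] and Markov's inequality, this has the following consequence. For every $\delta>0$ there is $\Delta_0$ such that, for every $\beta>0$, there are an integer $t_0$ and a finite Tanner graph with these properties:

- it has $n$ bits, at most $(H_2(p)+\delta)n$ checks, and degrees at most $\Delta_0$;
- all but $\beta n$ bits are *good*. A good bit has degree at least 3, its neighbourhood for $t_0$ iterations is a tree, and each message it sends at time $t_0$ has error probability at most $\beta$.

By Fano's inequality the code has dimension at most $n(1-H_2(p)+H_2(\beta)+\beta)$. Hence at most $n(\delta+H_2(\beta)+\beta)$ checks lie outside a fixed maximal independent set of checks.

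We modify this graph and study BP on its universal cover. For a message $m$ write $Z(m)=\mathbb E\,e^{-m}$. On a tree, $Z\le1$, $Z$ is multiplicative at bits and subadditive at checks, and the error probability $P_e$ satisfies $P_e\le Z\le2\sqrt{P_e}$ [13].

To *protect* a bit $x$, add four bits $y_1,\dots,y_4$ and the four checks $x+\sum_{j\ne i}y_j=0$. These determine the $y_i$, since the all-ones $4\times4$ matrix plus the identity is its own inverse. Then tie to each of the five bits enough transmitted copies that their combined channel has $Z\le1/18$. The largest $Z$ entering the four checks satisfies $Z_1\le1/18$ and $Z_{t+1}\le(3Z_t)^2$. So every message sent by $x$ has $Z=O(\exp(-c2^t))$. Protection adds equally many bits and independent checks, and their number depends only on $p$.

Protect every bit that is not good. To each check outside the independent set add a new bit, and protect that too. The checks are now independent and the dimension is unchanged. The length has grown by a fraction $O_p(\delta+H_2(\beta)+\beta)$, so the rate is at least $R'$ for small $\delta$ and $\beta$.

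On a tree BP is optimal. It therefore does at least as well as the rule that makes hard decisions on the newly added bits and then runs the original $t_0$ iterations. Consequently, at all large times, the messages of good bits have error probability at most $2\beta$.

Let $X_t$ be the largest $Z$ entering an original check. Then
$$X_{t+1}\le\max\{(\Delta_0X_t)^2,\ O(e^{-c2^t})\}.$$
Choose $\beta$ so that $2\sqrt{2\beta}\,\Delta_0^2\le1/2$. It follows that $X_t=O(\exp(-c2^t))$ for some $c>0$, and the same holds for the local fields of the original bits. This is the doubly exponential mechanism of [14].

Choose an information set among the original bits, and tie one hidden spin to each of its members by an equality check. These pendant spins send only zero messages. We now have a fixed pair $(A_0,B_0)$ with $B_0$ square and invertible. Let $n_0$ be its length.

It remains to lift this pair, for which we use Margulis's girth argument [15]. The matrices $\binom{1\ 2}{0\ 1}$ and $\binom{1\ 0}{2\ 1}$ generate a free group. Label the edges of the graph by free generators of one of its subgroups. Reduce the labels modulo $2^m$, into the group $\Gamma$ of elements of $SL_2(\mathbb Z/2^m)$ congruent to the identity mod 2, which has order $8^{m-1}$. Take the corresponding $\Gamma$-lift.

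A nontrivial reduced word of length $g$ has integer entries of size $e^{O(g)}$. It can become the identity modulo $2^m$ only if $g=\Omega(m)$. The lift thus has girth $\Omega(m)$, and the tree analysis applies for $t\le cm$.

The lifted $B$ is a matrix over $\mathbb F_2[\Gamma]$ that reduces to $B_0$ modulo the augmentation ideal. That ideal is nilpotent because $\Gamma$ is a 2-group, so $B$ is invertible. ∎

We turn to the cores. Put
$$\lambda=\Big\lfloor\frac{\gamma\ln k}{2F}\Big\rfloor-1,\qquad f=F\lambda\le\tfrac12\ln k,\qquad d=\lceil4\log_2k\rceil,\qquad t_*=30d .$$
A core encodes a word $r\in\mathbb F_2^{2k}$. For each label $b=(j,l)$, with $1\le j\le2k$ and $1\le l\le k$, draw uniform vectors $a_{b,1},\dots,a_{b,3k}\in\mathbb F_2^{2k}$. Draw also a secret set $T_b\subseteq\{1,\dots,3k\}$ containing each index independently with probability $\eta$. Define
$$u_{b,i}=a_{b,i}\cdot r\quad(1\le i\le 3k),\qquad u_{b,0}=r_j+\sum_{i\in T_b}u_{b,i}. \tag{3}$$
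Write $u=\Lambda r$ for the resulting linear map. Each bit of $u$ will be transmitted $\lambda$ times.

Equation (3) is Alekhnovich's trapdoor [8], used to recover the encryption randomness as in [9]. Our task is to realise it in the form (1), in such a way that parallel BP carries out the recovery.

We first compute (3) by a circuit. Each node is defined by one check, as a copy or a sum of earlier nodes. Splitting dense checks with auxiliary nodes is standard [16]. The circuit has five parts, and all its trees have depth at most $d$.

1. *Collectors.* A binary tree of copies of $r_j$ has $k$ leaves $r_{j,l}$.
2. *Gates.* A chain of $10d$ copies starts at $r_j$, and its last node has two further copies $c_j$ and $c'_j$. One check defines $\tilde r_j=r_j+c_j+c'_j$.
3. *Distributors.* A binary tree of copies of $\tilde r_j$ has a leaf for each $(b,i)$, $i\ge1$, for which the $j$th entry of $a_{b,i}$ is 1. Each leaf starts its own chain of $10d$ copies.
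4. *Encoders.* A binary tree of sums adds the ends of the chains belonging to $(b,i)$. Its root is $u_{b,i}$.
5. *Trapdoors.* A binary tree of sums adds the $u_{b,i}$ with $i\in T_b$. A last check defines $u_{b,0}$ as the result plus $r_{j,l}$.

Nodes other than the $r_j$ and the $u_{b,i}$ are called *auxiliary*. Each lies in at most three checks. There are $O(k^4\log k)$ of them, and we add dummy nodes, defined as empty sums, to make exactly $k^5$.

An auxiliary node cannot be a hidden spin, since it is not free. It cannot be visible either, since that would expose the trapdoor. We therefore replace each auxiliary node $z$, in all its checks, by a sum $z'+\mu$. Here $z'$ is a hidden spin and $\mu$ is a visible spin, its *mask*. Each mask is the root of a balanced binary tree of $k^2$ visible spins joined by equality checks. Each $u_{b,i}$ is visible and is the root of such a tree of $\lambda$ spins. The $r_j$ are hidden.

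Every check now introduces exactly one new visible spin, so $B$ is square and unit triangular. All weights are at most 8, and the length is at most $2k^7$. The map $(r,z')\mapsto(r,\mu)$ is linear and invertible. Hence the transmitted words are exactly
$$(\text{repetitions of }\Lambda r,\ \text{repetitions of }\mu),\qquad r\text{ and }\mu\text{ arbitrary}. \tag{4}$$
The code thus depends on the wiring only through $\Lambda$.

**Lemma 2.** *After $t_*$ iterations all hidden spins of a core are correct, except with probability $\exp(-\Omega(k/\log k))$.*

*Proof.* A message is *forward* if it travels in the direction in which the circuit is evaluated, and *backward* otherwise. Messages of an auxiliary node $z$ mean those of $z'$. We assume that every $a_{b,i}$ with $i\ge1$ has at least two ones, which fails with probability $2^{-\Omega(k)}$. All times below are at most $t_*$.

*(i) Backward messages vanish in the gates and in the distributor trees.* This holds until a nonzero backward message first reaches a distributor leaf. A gate needs at least $10d$ steps to produce a nonzero forward message, and that message needs $10d$ more to reach the end of a distributor chain. An encoder sends nothing back along one chain until it has received a nonzero message from another. The return takes a further $10d$ steps, so the total exceeds $t_*$.

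*(ii) Upper bounds.* A repetition tree contributes at most $f$ in modulus to a spin $u_{b,i}$. The spin $u_{b,0}$ lies in only one circuit check. So the message into $r_{j,l}$, and all backward messages in the trapdoors, have modulus at most $f$. Backward messages in parts 3 and 4 therefore have modulus at most $2f$.

By (i), messages in parts 1 and 2, and forward messages in parts 3 and 4, have modulus at most $kf$. Forward messages in part 5 have modulus at most $(k+1)f$. A message from a circuit check into a mask is bounded by the message that its partner $z'$ sent to that check. Thus all these messages have modulus at most $k\ln k$, whatever the masks send.

*(iii) The noise.* From time $d$ on, each repetition tree contributes the sum of all its fields to its root. Except with probability $e^{-\Omega(k^2)}$, every mask has a sum of at least $(1-2p)Fk^2/2$. By (ii), every mask then sends positive messages of size $\Omega(k^2)$ into the circuit from time $d$ on. By (2) and (ii), a copy check then turns an input $m$ into an output of at least $m-e^{-k}$.

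Let $h_{b,i}$ be the sum of the fields in the tree of $u_{b,i}$. Then $\mathbb E\,e^{-h_{b,i}}=(\cosh F)^{-\lambda}$. Call the label $b$ *clean* if
$$\sum_{i\in T_b\cup\{0\}}e^{-h_{b,i}}\le\frac1{10}.$$
The left side has mean $(3k^{1-\gamma}+1)(\cosh F)^{-\lambda}$, which is $k^{-\Omega(1)}$ because $\gamma>\gamma_p$. So labels fail to be clean independently, each with probability $k^{-\Omega(1)}$. Except with probability $\exp(-\Omega(k/\log k))$, for every $j$ at most $k/\ln^2k$ of the labels $(j,l)$ are unclean. We assume these events from now on.

*(iv) The collectors decode.* Let $R_j(t)$ be the total message reaching $r_j$ from its collector. By (i), this is both the local field of $r_j$ and what it sends into part 2. We show by induction that $R_j(t)\ge k$ for all $j$ and all $t\ge4d$.

Up to time $10d$ the gates output zero. After that, $c_j$ and $c'_j$ send messages of equal sign, because they receive the same message through positive masks. Their signs cancel, so the output of the gate at time $t$ is zero or has the sign of $R_j(t-1)$, which is positive by induction. This is the purpose of the gate: it absorbs the unreliable messages emitted before the masks have settled.

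All forward messages in parts 3 and 4 up to time $t$ are therefore nonnegative. At times between $d$ and $t$, each $u_{b,i}$ with $i\in T_b\cup\{0\}$ thus sends at least $h_{b,i}$ into its trapdoor.

Consider the message into $r_{j,l}$ at a time between $2d+1$ and $t$. If the label is clean, applying (2) along the tree gives $e^{-2\hat m}\le1/100+o(1)$, so $\hat m\ge1.9$. Otherwise $\hat m\ge-f$ by (ii). Adding these messages along the collector gives
$$R_j(t)\ge1.9\Big(k-\frac{k}{\ln^2k}\Big)-\frac{fk}{\ln^2k}-o(1)\ge k .$$
This completes the induction. The same sum bounds from below the local field of every collector node at time $t_*$.

*(v) The remaining spins.* A check has at most seven inputs. By (2), if all are at least $y\ge1$, its output is at least $y-1$. A forward path from $r_j$ to an auxiliary node of parts 2–5 crosses at most $23d+2$ checks, and it loses at most $f$ on passing a spin $u_{b,i}$. Since $t_*\ge4d+23d+2$, each such node receives a forward message of at least $k/2$ at time $t_*$. It also receives at most two backward messages, each of modulus at most $2f$, so its local field is positive. A dummy node receives the positive message of its mask. ∎

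The full key is now assembled. Take $R<R'<1-H_2(p)$ and a bulk of length $M_1\in[k^a,8k^a)$, where the constant $a>7/\varepsilon$ is large enough that Lemma 1 applies at time $t_*$. Add $Q=\lceil M_1^{1-\varepsilon}\rceil$ independent cores, whose total length is $o(M_1)$. Choose $D$ uniformly among invertible matrices. Part (a) is immediate. Part (b) follows from the two lemmas and a union bound.

The eavesdropper is treated in three steps: we remove the trapdoors, relate the constant flip rate to the LPN noise rate, and then replace the core ciphertexts by random ones.

*Proof of (c).* By (4), $B^{-1}A=G_0E$ with $E$ invertible and $G_0$ block diagonal. The blocks of $G_0$ are the matrices $\Lambda_1,\dots,\Lambda_Q$ of the cores, each row repeated $\lambda$ times, and one fixed matrix for the masks and the bulk. Thus $G=G_0D'$, where $D'=ED$ is uniform and independent of $G_0$. Write $D'\xi=(\mathbf r,w)$, where $\mathbf r=(r^{(1)},\dots,r^{(Q)})$ collects the $2kQ$ bits encoded by the $\Lambda_q$.

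*Removing the trapdoors.* We use the usual dual form of LPN [8]. Given a challenge $(X,y)$ with $X$ of size $3k\times k$, choose a uniform $3k\times2k$ matrix $Y$ of rank $2k$ with $X^{\mathsf T}Y=0$. Then $Y$ is within $O(2^{-k})$ of uniform. The vector $y^{\mathsf T}Y$ equals $e^{\mathsf T}Y$ if $y=Xr+e$, and is uniform if $y$ is.

Take the rows of $Y$ as the $a_{b,i}$, and the support of $e$ as $T_b$. This shows that the row of $\Lambda$ defining $u_{b,0}$ may be replaced by a uniform row. The triple $(G,J,\xi_I)$ can be sampled from the $\Lambda_q$ alone. By a hybrid argument over the labels, we may therefore take all the $\Lambda_q$ uniform.

*Simulating the channel.* Let $P_u$ be the law of $\lambda$ copies of a bit $u$, each flipped with probability $p$. For large $k$, our choice of $\lambda$ gives $P_u/P_{1-u}\ge e^{-2F\lambda}\ge\eta/(1-\eta)$ pointwise. Hence
$$\widetilde P_y=\frac{(1-\eta)P_y-\eta P_{1-y}}{1-2\eta}$$
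is a probability law. It has polynomially many atoms and can be sampled efficiently to exponential accuracy. Since $(1-\eta)\widetilde P_u+\eta\widetilde P_{1-u}=P_u$, sampling from $\widetilde P_y$ turns one observation $y$ of $u$ at flip rate $\eta$ into $\lambda$ independent observations at flip rate $p$.

*Replacing the core ciphertexts.* We embed one LPN secret in all the cores at once, in directions that do not affect $\xi_I$. This adapts the key-shifting and hard-core-bit arguments of [17].

Sample $D'$, and write $\xi_I=V\mathbf r+V'w$. Since $|I|\le M^{1-\varepsilon}\le kQ$, the kernel of $V$ has dimension at least $k$. Choose a uniform $2kQ\times k$ matrix $W$ of rank $k$ with $VW=0$. The law of $D'$ is invariant under invertible linear changes of $\mathbf r$, so $W$ is marginally uniform among matrices of rank $k$. Except with probability $O(Q2^{-k})$, each of its $2k\times k$ blocks $W_q$ has rank $k$.

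Split an LPN challenge into pieces $(X_q,y_q)$, one for each core. Choose $\Lambda_q$ uniformly subject to $\Lambda_qW_q=X_q$. These matrices are uniform and independent of $D'$ and $W$. Draw uniform $\mathbf r_0$ and $w$, and output three things:

- the key $G_0D'$;
- the ciphertext obtained by applying $\widetilde P$ to every bit of every $y_q+\Lambda_qr_0^{(q)}$, and by encoding $w$ with noise in the ordinary way;
- the string $V\mathbf r_0+V'w$.

If $y_q=X_qr^*+e_q$, put $\mathbf r=\mathbf r_0+Wr^*$. This vector is uniform and independent of the key and of $w$. Moreover $y_q+\Lambda_qr_0^{(q)}=\Lambda_qr^{(q)}+e_q$ and $V\mathbf r=V\mathbf r_0$. The output is therefore distributed as $(G,J,\xi_I)$ with uniform $\Lambda_q$.

If instead the $y_q$ are uniform, the ciphertext is independent of $\mathbf r_0$. The matrix $V$ has at most $kQ$ rows and $2kQ$ columns, and has full row rank except with probability $O(2^{-kQ})$. The third component is then uniform and independent of the first two.

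So $(G,J,\xi_I)$ is indistinguishable from a triple whose third component is independent and uniform. Discarding that component and drawing it afresh shows that $(G,J,U)$ is indistinguishable from the same triple. ∎

The reduction runs in polynomial time and its statistical errors are $2^{-\Omega(k)}$. Hence if $\mathrm{LPN}(\gamma)$ holds against size $\exp(k^{\Omega(1)})$ with advantage $\exp(-k^{\Omega(1)})$, then (c) holds with $M$ in place of $k$ in these bounds. At that level of security, the order of $t_*$ cannot be improved by any choice of key.

**Proposition.** *Consider any key with weights at most $\Delta$ and a uniform plaintext. Suppose that after $t$ iterations BP estimates each of $n$ hidden spins with error probability at most $\delta<1/2$. Put $\sigma=(2\Delta^2)^{t+1}$. From $G$ and $J$ alone, in time $M^{O(\sigma)}$, one can find $n$ independent linear functions of $\xi$ and estimate each with error probability at most $\delta$.*

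*Proof.* Run through all sets $S$ of at most $\sigma$ positions, and all linear functions in the span of the rows $S$ of $G$. For each, compute by enumeration the best estimator from $J_S$ and its error probability. Keep the functions with error at most $\delta$.

The BP estimate of a hidden spin depends only on some such $J_S$. If its error is below $1/2$, the spin lies in the span of those rows, since otherwise it would be independent of $J_S$. All $n$ spins are therefore kept. Select $n$ independent functions from those kept. ∎

For $n=N$ and $\delta\le1/(2N)$ this recovers the plaintext with probability at least $1/2$. Reliable decryption together with security $\exp(M^{\Omega(1)})$ therefore forces $t=\Omega(\log M)$.

A comparison with earlier schemes shows three gains. 1) Unlike [1,2], security follows from a problem that makes no reference to the key distribution. 2) Unlike [4], the weights are bounded and the flip rate is constant, and it may approach Shannon's limit. 3) Decryption is the unmodified BP of [1]. It takes $O(M\log M)$ message updates, followed by one multiplication by $D^{-1}$.

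There are also three limitations. 1) The bulk and the masks can be decoded publicly. The eavesdropper thus learns $N-o(N)$ key-dependent parities of the plaintext, although by (c) these say nothing usable about $\xi_I$. The Proposition shows that leakage of this kind occurs whenever a bounded number of iterations already estimates most message bits well. 2) The length is a large power of $k$, so the construction is not practical. 3) We prove nothing about BP beyond time $t_*$, or about the security of the regular random ensemble of [1].

We have shown that, under low-noise LPN, bounded weights, a square invertible $B$ and a constant flip rate are compatible with provable security at all rates below capacity. It remains open whether a constant fraction of the plaintext can be hidden in this format, and whether the assumption can be weakened to the noise rate $k^{-1/2}$ of [8].
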